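# A Short Proof of Sun's Convergence and Existence Theorems for Nonlinear Projection Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous pseudomonotone mapping on a nonempty closed convex subset of $R^n$, Sun proved that his projection and contraction methods converge to a solution when one exists, and that one exists if and only if the iterates are bounded. We give a short, self-contained proof, which also covers his convergence theorem for abstract search directions under its original hypotheses. Existence follows from a telescoping estimate that involves only the computed points. No fixed-point theorem, truncated problem, or monotonicity property of the projection residual is needed.

**Key Words.** Projection equations, variational inequalities, projection and contraction methods, pseudomonotonicity, existence of solutions.

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed, and convex, and let $F:X\to R^n$ be continuous. These assumptions hold throughout. With $\Pi_X$ denoting the Euclidean projection onto $X$, we study the equation

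$$x=\Pi_X[x-F(x)],\tag{1}$$

or equivalently the problem of finding $x\in X$ with

$$F(x)^T(v-x)\ge 0,\qquad\text{for all } v\in X.\tag{2}$$

The solution set is written $X^*$. For $x\in X$ and $\beta\ge0$, put

$$y(x,\beta)=\Pi_X[x-\beta F(x)],\qquad E(x,\beta)=x-y(x,\beta).\tag{3}$$

**Definition 1.1.** We call $F$ pseudomonotone relative to $z\in X$ if, for all $y\in X$,

$$F(z)^T(y-z)\ge0\quad\text{implies}\quad F(y)^T(y-z)\ge0.\tag{4}$$

We call $F$ pseudomonotone if this holds for every $z\in X$.

Building on the extragradient method of Korpelevich (Ref. 1) and the work of He (Ref. 2) on affine problems, Sun (Ref. 3) introduced a class of projection and contraction (PC) methods for (1); see also Solodov and Tseng (Ref. 4). He proved two main results. The first is convergence to a solution, without Lipschitz continuity, when $X^*\neq\emptyset$ and $F$ is pseudomonotone relative to every solution (Ref. 3, Theorems 3.2 and 4.1). The second is that, for pseudomonotone $F$, the iterates are bounded exactly when $X^*\ne\emptyset$ (Ref. 3, Theorem 5.1).

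Sun's convergence proof uses the monotonicity of $\|E(x,\beta)\|/\beta$ in $\beta$, due to Gafni and Bertsekas (Ref. 5). His existence proof truncates $X$ and checks that the method runs identically on the truncated problem. That problem is solvable by the Hartman–Stampacchia theorem (Ref. 6), which is equivalent to Brouwer's theorem (see Ref. 7).

Related methods for continuous mappings were analyzed by Solodov and Svaiter (Ref. 8), Dang and Lan (Ref. 9), Tseng (Ref. 10), and Bello Cruz, Díaz Millán, and Phan (Ref. 11). Their convergence theorems assume that a solution exists. Existence criteria for other extragradient methods were given by Wang, Xiu, and Zhang (Ref. 12) and Chen (Ref. 13).

Our main simplification rests on one observation. To telescope the contraction inequality over finitely many steps, one does not need a solution of any variational inequality. A point satisfying one linear inequality per step is enough, and a short induction finds such a point in the convex hull of the trial points. Convergence and existence then follow from the same two lemmas.

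Several ingredients are known. The contraction inequality is the usual one for PC methods (Refs. 2 and 3). Passing to the limit in the projection inequality at rejected stepsizes is an idea used in Refs. 10 and 11, and Ref. 11 also treats directions that differ from a value of $F$ by a normal vector. The induction lemma is an affine case of the elementary KKM principle of Granas and Lassonde (Ref. 14); see also Refs. 15 and 16. Our contribution is to apply it directly to the trial points, and so to shorten the whole proof.

Section 2 treats the line search, Section 3 the method with abstract directions, and Section 4 Sun's two directions. Section 5 proves the existence criterion. Section 6 compares the argument with earlier ones. No cited result is used in the proofs.

## 2. Basic Preliminaries

The first-order condition for minimizing the convex function $\|\cdot-w\|^2$ over $X$ says that $p\in X$ equals $\Pi_X(w)$ if and only if

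$$(p-w)^T(v-p)\ge0,\qquad\text{for all } v\in X.\tag{5}$$

Adding two instances of (5) gives $\|p-p'\|^2\le(w-w')^T(p-p')$ for $p'=\Pi_X(w')$, so $\Pi_X$ is nonexpansive. Hence $y(\cdot,\cdot)$ is continuous on $X\times[0,\infty)$, with $y(x,0)=x$.

Now let $\beta>0$ and take $w=x-\beta F(x)$. Then (5) shows that $E(x,\beta)=0$ if and only if $x$ satisfies (2). It also gives

$$[F(x)-E/\beta]^T(v-y)\ge0,\qquad\text{for all } v\in X,\tag{6}$$

where we omit the arguments $(x,\beta)$ of $y$ and $E$.

Fix $\eta\in(0,1)$. The line search uses the test

$$[F(x)-F(y)]^TE\le(1-\eta)\|E\|^2/\beta.\tag{7}$$

**Lemma 2.1.** For each $\bar x\in X\setminus X^*$, there is $\delta>0$ such that (7) holds whenever $x\in X$, $\|x-\bar x\|\le\delta$, and $0<\beta\le\delta$.

**Proof.** Choose $v\in X$ with $F(\bar x)^T(\bar x-v)>0$. If (7) fails at $(x,\beta)$, then $(1-\eta)\|E\|/\beta<\|F(x)-F(y)\|$ by the Cauchy–Schwarz inequality. Since (6) gives $F(x)^T(y-v)\le\|E\|\,\|y-v\|/\beta$, it follows that

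$$(1-\eta)F(x)^T(y-v)\le\|F(x)-F(y)\|\,\|y-v\|.\tag{8}$$

Both sides of (8) are continuous in $(x,\beta)$. At $(\bar x,0)$, the left side is positive and the right side is zero. So (8) is false near $(\bar x,0)$. □

## 3. Algorithms and Convergence

Let $g:X\times(0,\infty)\to R^n$ be continuous. For $x\in X\setminus X^*$, put $t(x)=[F(x)-F(y(x,1))]^TE(x,1)$ and

$$s(x)=\frac{(1-\eta)\|E(x,1)\|^2}{\max\{t(x),\,(1-\eta)\|E(x,1)\|^2\}}.\tag{9}$$

The proofs use only the fact that $s:X\setminus X^*\to(0,1]$ is continuous.

**Projection and Contraction Method (Ref. 3).** Choose $x^0\in X$, $\alpha\in(0,1)$, and $0<\Delta_1\le\Delta_2<2$. While $x^k\notin X^*$, repeat the following.

Step 1. Let $\beta_k$ be the first of $s(x^k),\alpha s(x^k),\alpha^2s(x^k),\dots$ that satisfies (7) at $x=x^k$.

Step 2. Put $y^k=y(x^k,\beta_k)$, $e^k=x^k-y^k$, $g^k=g(x^k,\beta_k)$, and $d^k=g^k$.

Step 3. Choose $\gamma_k\in[\Delta_1,\Delta_2]$ and put

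$$\rho_k=(e^k)^Tg^k/\|d^k\|^2,\qquad x^{k+1}=\Pi_X[x^k-\gamma_k\rho_kd^k].\tag{10}$$

Step 1 terminates by Lemma 2.1. A run that stops has reached a solution, so we consider only infinite runs.

For a box $X=\{x\mid l\le x\le u\}$, possibly unbounded, Sun's improved method forms $d^k$ from $g^k$ by setting to zero each component with $x_i^k=l_i$, $g_i^k\ge0$ or with $x_i^k=u_i$, $g_i^k\le0$. Such components satisfy $(x_i^k-z_i)g_i^k\le0$ for $z\in X$. Thus, in both versions,

$$\|d^k\|\le\|g^k\|,\qquad (x^k-z)^Td^k\ge(x^k-z)^Tg^k,\quad\text{for all } z\in X.\tag{11}$$

All results below apply to both versions.

**Remark 3.1.** Step 1 is Sun's rule in a shorter form. He defines

$$\eta(x)=\max\{\eta,\,1-t(x)/\|E(x,1)\|^2\},\qquad s(x)=[1-\eta(x)]\|E(x,1)\|^2/t(x)$$

if $t(x)>0$, and $\eta(x)=s(x)=1$ otherwise. He takes $\beta=1$ if $s(x)=1$, and otherwise backtracks from $s(x)$ with $\eta(x)$ in place of $\eta$. If $t(x)\le(1-\eta)\|E(x,1)\|^2$, both definitions give $s(x)=1$ and both rules select $\beta=1$. In the remaining case, $\eta(x)=\eta$, so the initial values and the tests coincide.

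We consider two conditions on the direction, the second involving a point $z\in X$:

$$(e^k)^Tg^k\ge\eta\|e^k\|^2/\beta_k,\tag{12}$$

$$(y^k-z)^Tg^k\ge0.\tag{13}$$

Sun's hypothesis on abstract directions is

$$(x^k-x^*)^Tg^k\ge(e^k)^Tg^k\ge\eta(x^k)\|e^k\|^2/\beta_k.$$

Since $\eta(x^k)\ge\eta$, it implies (12) and (13) with $z=x^*$.

Under (12), taking $z=y^k$ in (11) gives $(e^k)^Td^k\ge(e^k)^Tg^k>0$. Hence $\rho_k$ is well defined and positive, and so is

$$\sigma_k=(e^k)^Tg^k/\|g^k\|.$$

**Lemma 3.1.** Let $z\in X$, and let (12) and (13) hold for $k=0,\dots,N$. Then, for these $k$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma_k(2-\gamma_k)\sigma_k^2.\tag{14}$$

Consequently, with $c=\Delta_1(2-\Delta_2)>0$,

$$c\sum_{k=0}^N\sigma_k^2\le\|x^0-z\|^2.\tag{15}$$

**Proof.** By (11) and (13), $(x^k-z)^Td^k\ge(e^k)^Tg^k=\rho_k\|d^k\|^2$. As $\Pi_X$ is nonexpansive,

$$\|x^{k+1}-z\|^2\le\|x^k-z-\gamma_k\rho_kd^k\|^2\le\|x^k-z\|^2-\gamma_k(2-\gamma_k)\rho_k^2\|d^k\|^2.$$

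Since $\rho_k\|d^k\|\ge\sigma_k$ by (11), we obtain (14). Summation gives (15). □

**Lemma 3.2.** If (12) holds for all $k$ and $\sigma_k\to0$, then every cluster point of $\{x^k\}$ lies in $X^*$.

**Proof.** Suppose that $\bar x\in X\setminus X^*$ is a cluster point, and take $\delta$ from Lemma 2.1. Pass to a subsequence along which $(x^k,\beta_k)\to(\bar x,\bar\beta)$ and $\|x^k-\bar x\|\le\delta$. Either $\beta_k=s(x^k)$, or $\beta_k/\alpha$ was rejected and therefore exceeds $\delta$. Thus $\bar\beta\ge\min\{s(\bar x),\alpha\delta\}>0$, and $g^k\to g(\bar x,\bar\beta)$. Now (12) reads

$$\eta\|E(x^k,\beta_k)\|^2\le\beta_k\sigma_k\|g^k\|.$$

In the limit, $E(\bar x,\bar\beta)=0$, contradicting $\bar x\notin X^*$. □

**Theorem 3.1.** Suppose that, for some $z\in X$, conditions (12) and (13) hold for all $k$. Then $\{x^k\}$ is bounded, $X^*\neq\emptyset$, and $\operatorname{dist}(x^k,X^*)\to0$. If, in addition, (13) holds for all $k$ and all $z\in X^*$, then $\{x^k\}$ converges to a point of $X^*$.

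**Proof.** The sequence is bounded by (14), and $\sigma_k\to0$ by (15). By Lemma 3.2, all its cluster points are solutions, which proves the first assertion. Under the additional hypothesis, apply (14) with $z$ equal to a cluster point. Then $\|x^k-z\|$ is nonincreasing and has a subsequence tending to zero, so $x^k\to z$. □

This contains Theorem 3.2 of Ref. 3, where the first conclusion is stated with a lower limit in place of the limit.

## 4. Search Directions

Fix $\theta\in[0,1]$ and consider the continuous mapping

$$g(x,\beta)=F(y)-\theta\,[F(x)-E/\beta].\tag{16}$$

The choices $\theta=0$ and $\theta=1$ are the directions (31) and (32) of Ref. 3.

**Lemma 4.1.** For the direction (16), condition (12) holds at every step. Condition (13) holds for each $z\in X$ such that

$$F(y^k)^T(z-y^k)\le0.\tag{17}$$

**Proof.** Put $q=F(x^k)-e^k/\beta_k$. Taking $v=x^k$ and $v=z$ in (6), we get $q^Te^k\ge0$ and $q^T(z-y^k)\ge0$. Hence, by (7) and (17) respectively,

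$$(e^k)^Tg^k=\|e^k\|^2/\beta_k-[F(x^k)-F(y^k)]^Te^k+(1-\theta)q^Te^k\ge\eta\|e^k\|^2/\beta_k,$$

$$(y^k-z)^Tg^k=F(y^k)^T(y^k-z)+\theta q^T(z-y^k)\ge0.\qquad\square$$

**Theorem 4.1.** Let $g$ be given by (16), and let $X^*\ne\emptyset$. If $F$ is pseudomonotone relative to some solution, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,X^*)\to0$. If $F$ is pseudomonotone relative to every solution, then $\{x^k\}$ converges to a solution.

**Proof.** If $F$ is pseudomonotone relative to $z\in X^*$, then (2) and (4) give (17) for all $k$. Apply Lemma 4.1 and Theorem 3.1. □

## 5. Existence of Solutions

We now drop the assumption that $X^*\neq\emptyset$. Any finite number of the inequalities (17) can still be satisfied. The proof follows the pattern of the elementary KKM argument (Ref. 14): minimize a maximum, and then move toward a point supplied by induction.

**Lemma 5.1.** Let $F$ be pseudomonotone, and let $S\subset X$ be finite and nonempty. Then some $z\in\operatorname{conv}S$ satisfies $F(y)^T(z-y)\le0$ for all $y\in S$.

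**Proof.** We use induction on $|S|$, the case $|S|=1$ being trivial. Consider the affine functions $\ell_y(z)=F(y)^T(z-y)$, and let $z$ minimize $\max_{y\in S}\ell_y$ over $\operatorname{conv}S$. Suppose that the minimum value $\mu$ is positive, and put $T=\{y\in S\mid\ell_y(z)=\mu\}$.

As $z\in\operatorname{conv}S$, some $y\in S$ satisfies $F(z)^T(y-z)\ge0$, and then $\ell_y(z)\le0$ by (4). So $T$ is a nonempty proper subset of $S$. By induction, there is $p\in\operatorname{conv}T$ with $\ell_y(p)\le0$ for all $y\in T$.

At $(1-\tau)z+\tau p$, with $\tau>0$ small, the functions indexed by $T$ are at most $(1-\tau)\mu$, and the others remain below $\mu$. This contradicts the minimality of $\mu$. □

**Theorem 5.1.** Let $F$ be continuous and pseudomonotone on $X$, and let $g$ be given by (16). The following are equivalent:

(i) $X^*\neq\emptyset$;

(ii) every sequence generated by the PC method converges to a solution;

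(iii) every such sequence is bounded;

(iv) some such sequence is bounded.

**Proof.** Theorem 4.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) ⇒ (iv) is clear.

For any run and any $N$, Lemma 5.1 provides $z\in\operatorname{conv}\{y^0,\dots,y^N\}$ satisfying (17) for $k=0,\dots,N$. By Lemma 4.1 and (15),

$$c\sum_{k=0}^N\sigma_k^2\le\|x^0-z\|^2\le\max_{0\le k\le N}\|x^0-y^k\|^2.\tag{18}$$

If $\{x^k\}$ is bounded, then the pairs $(x^k,\beta_k)$ lie in a compact subset of $X\times[0,1]$, so $\{y^k\}$ is bounded. Hence $\sigma_k\to0$ by (18). The bounded sequence $\{x^k\}$ has a cluster point, which is a solution by Lemma 3.2. Thus (iv) ⇒ (i). □

This contains Theorem 5.1 of Ref. 3. It also proves Remark 5.1 there, on the improved method, for which the details were omitted.

## 6. Discussion

In the convergence proof, the single inequality (8) yields both the termination of the line search and the local lower bound on the stepsize. It replaces the Gafni–Bertsekas lemma and the uniform estimates over compact sets in Ref. 3. It also replaces the two separate limit arguments of Ref. 11, one for termination and one for stepsizes tending to zero. The variable parameter $\eta(x)$ plays no role, and both directions and the improved method are handled by the same computations.

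The larger saving is in the existence proof. Some existence argument is unavoidable, since for compact $X$ Theorem 5.1 implies that every continuous pseudomonotone variational inequality on $X$ is solvable. Known results would allow one to remove Brouwer's theorem from Sun's proof in four stages:

1. Prove the convex KKM principle (Refs. 14 and 15).
2. Pass by compactness to infinitely many inequalities on a truncation of $X$.
3. Apply Minty's lemma to solve the truncated problem.
4. Transfer the iteration to that problem, and its limit back to $X$.

Estimate (18) makes the last three stages unnecessary. The first is needed only for affine functions, where it reduces to Lemma 5.1.
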